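\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\operatorname{TV}}

\title{Misspecified $Q$-Learning with Level-Dependent Linear Parameters:\\ A Horizon Exponent Independent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
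\citet{dyw} showed that if the optimal $Q$-function at each of $H$ levels is within $\eps$ of a linear function with $k$ nonzero coefficients, then a $(2H\eps+\alpha)$-optimal policy can be learned with no assumption on the dynamics. Their sample complexity contains the factor $(H/\alpha)^k$, and they asked for a better dependence on the horizon. We show that the exponents of $H$ and $1/\alpha$ need not grow with the number of parameters. For $d$ features, a different unknown parameter at every level, and arbitrary stochastic transitions, our algorithm finds a $(2.01H\eps+\alpha)$-optimal policy from
\[
(\log H)^{O(d^2)}\cdot\widetilde O\big(H^5/\alpha^2\big)\ \le\ 2^{O(d^2\log d)}\cdot\widetilde O\big(H^6/\alpha^2\big)
\]
trajectories, for any number of states and actions. The exponential hardness of learning with a linear $Q^*$ is therefore confined to a factor that depends on the dimension alone. The approximation error cannot be reduced below $2H\eps$, and the factor $(H/\alpha)^d$ is unavoidable for general Lipschitz classes with $d$ parameters. The main ingredient is a partition lemma for monotone paths through a sequence of low-dimensional function spaces.
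\end{abstract}

\section{Introduction}

A minimal requirement on a feature map in reinforcement learning (RL) is that it can represent the optimal $Q$-function. This requirement does not make learning easy. With $d$ features and horizon $H$, every algorithm needs $2^{\Omega(\min\{d,H\})}$ samples in the worst case, even when $Q^*$ is exactly linear \citep{was,wwk}. These lower bounds stop growing once $H$ exceeds $d$, so they say little about problems with a few features and a long horizon.

\citet{dyw} gave a positive result for such problems. They assume that $Q^*$ is within $\eps$ of a $k$-sparse linear function at every level. Although the levels have unrelated parameters, they avoid a search over exponentially many parameter sequences by eliminating candidates from a separate net at each level. Reaching suboptimality $2H\eps+\alpha$ requires nets of precision about $\alpha/H$. Up to logarithms and factors depending only on $k$, this costs $d^kH^{k+4}/\alpha^{k+2}$ trajectories. They left open whether the same suboptimality is possible with a better dependence on $H$.

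In this bound, each additional parameter multiplies the cost by another power of the horizon. In the lower bounds it multiplies the cost by a constant. We ask which behavior is the true one.

\begin{center}
\emph{If $Q^*$ is approximately linear, with its own parameter at each level, is the sample complexity at most $F(d)\cdot\mathrm{poly}(H,1/\alpha)$ for a polynomial whose degree does not depend on $d$?}
\end{center}

We prove that it is.

\subsection{Our Contributions}

\paragraph{The Assumption.} The learner is given features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|\le1$, and numbers $B\ge1$ and $\eps\ge0$ for which the following holds.

\begin{assumption}\label{ass}
There are $\theta^*_0,\dots,\theta^*_{H-1}\in\R^d$ of norm at most $B$ such that $|\langle\phi(s,a),\theta_h^*\rangle-Q^*(s,a)|\le\eps$ for every level $h$, state $s$ at level $h$, and action $a$.
\end{assumption}

The assumption of \citet{dyw} is a special case with $B=1$. No relation between the vectors $\theta^*_h$ is imposed, so there are $dH$ unknown numbers.

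\begin{theorem}\label{thm:main}
Let $\alpha,\gamma,\delta\in(0,1]$. Under Assumption~\ref{ass}, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a policy $\pi$ with
\[
V^*-V^\pi\le(2+\gamma)H\eps+\alpha .
\]
On every run, whether or not the assumption holds, the number of trajectories is at most
\[
(2+\log H)^{O(d^2)}\,\gamma^{-O(d)}\cdot\frac{B^2H^5}{\alpha^2}\,\log^4\frac{2B}{\alpha}\,\log\frac2\delta .
\]
\end{theorem}

All hidden constants are absolute. Since $(\ln H)^p\le p^pH$, the bound for constant $\gamma$ is at most $2^{O(d^2\log 2d)}\cdot\widetilde O(B^2H^6/\alpha^2)$. To our knowledge, no bound of the form $F(d)\,\mathrm{poly}(H,1/\alpha)$ was known under Assumption~\ref{ass}, even for $\eps=0$ and with a simulator. The theorem is about samples, and the algorithm is not computationally efficient.

If only $k$ unknown features are relevant, then $d$ can be replaced by $k$ at the cost of a factor of about $\binom dk$ (Corollary~\ref{cor:sparse}).

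\paragraph{Extrapolating Beyond the Candidates.} An optimistic elimination algorithm runs the greedy policy of a surviving candidate. If the policy is poor, the candidate has a large Bellman error at some level. That error may be as small as $\alpha/H$, in which case it may refute only a tiny neighborhood of the candidate.

We instead run the greedy policy of a point $z$ that may lie far outside the set of candidates. Suppose that $z=y+t(y-w)$ with $t>0$, where $y$ is a candidate and $w$ is an average of candidates. The average Bellman error is concave in the parameter. So if $z$ has a large positive error, then either $y$ has a large positive error or the candidates in $w$ have a large negative error on average. If $z$ has such a representation for a fraction $1/K$ of all candidates $y$, then one poor policy refutes many candidates.

\paragraph{Monotone Paths.} The difficulty is to find one sequence $z$ that has this property at all $H$ levels. Adjacent Bellman errors share a parameter, so the levels cannot be treated separately. By linear programming duality, the obstructions are pointwise increasing sequences of functions $f_0\le\dots\le f_H$ on the candidates, where $f_h$ is affine in the level-$h$ parameter. We prove that such sequences have small local variation (Lemma~\ref{lem:partition}). This gives $K=H^2(\log H)^{O(d^2)}$ for constant $t$ (Theorem~\ref{thm:extrap}).

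\paragraph{Hardness.} An exponential dependence on $d$ is necessary by \citet{was} and \citet{wwk}. A factor $H/\alpha^2$ is necessary already for tabular problems of constant size with level-dependent transitions \citep{dmkv}. In Section~\ref{sec:hard} we add two simple facts. The constant $2$ in Theorem~\ref{thm:main} is optimal, and the theorem fails for general Lipschitz classes with $d$ parameters. In particular, it cannot be proved from covering numbers alone.

\subsection{Related Work}

The closest work is \citet{dyw}, from which we take the problem and the target error $2H\eps$. A bound of a similar shape, $O(H/\alpha)^d\,\mathrm{poly}(H,1/\alpha)$ for $B=1$, follows by rounding the features and running the aggregated $Q$-learning algorithm of \citet{dvz}. With a simulator and $\eps=0$, \citet{was} give an upper bound of $\widetilde O(H^5d^{H+1}/\alpha^2)$. In each of these bounds, one of $d$ and $H$ appears in the exponent of the other.

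Bounds polynomial in both $d$ and $H$ are known under further assumptions. Examples are deterministic dynamics and rewards \citep{wvr}, linear transitions \citep{jin}, low inherent Bellman error \citep{zanette}, low Bellman rank \citep{jiang}, and an action gap together with the ability to revisit states \citep{li}. For a simulator and a constant number of actions, \citet{wsg} give a polynomial bound when transitions are deterministic. They also prove exponential lower bounds with polynomially many actions. The cost of misspecification is studied by \citet{dkwy}, \citet{lsw} and \citet{dy}, and computational hardness by \citet{kane}.

Several of our tools are borrowed. Elimination by average Bellman errors is due to \citet{jiang}, and counting survivors follows the halving algorithm of \citet{littlestone}. Convexity of the Bellman inequality underlies the linear programming approach to dynamic programming \citep{dfvr} and convex $Q$-learning \citep{mm}. Convexity of the optimal value in the parameter is also used to analyze Thompson sampling with an inflated posterior \citep{al}. For a single level, our extrapolation points are a variant of the light sources in the fractional illumination problem for convex bodies \citep{naszodi}. We also use the barycentric spanners of \citet{ak}. We are not aware of an earlier form of Lemma~\ref{lem:partition} or Theorem~\ref{thm:extrap}.

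\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$ and $x_+=\max\{x,0\}$. Inequalities between functions hold pointwise. For a nonnegative weight function $\rho$ on a finite set, $|\rho|$ is its total weight. For a partition $\Pi$, the cell containing $y$ is $\Pi(y)$.

A \emph{barycentric spanner} of a compact set $Z\subset\R^q$ is a basis of its span, chosen from $Z$, in which every element of $Z$ has all coordinates in $[-1,1]$. By Cramer's rule, any basis in $Z$ with the largest absolute determinant is one.

\subsection{Reinforcement Learning}

We consider a Markov decision process (MDP) with disjoint state sets for the levels $h\in[H]$, a fixed initial state $s_0$, and a finite action set. Rewards are nonnegative and sum to at most $1$ on every trajectory. The learner repeatedly chooses a policy and observes one trajectory $(s_h,a_h,r_h)_{h\in[H]}$. We write $V^\pi$ for the expected total reward of $\pi$, $Q^*$ and $V^*(\cdot)$ for the optimal value functions, and $V^*=V^*(s_0)$.

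\paragraph{Parameter Sequences.} For $\theta=(\theta_0,\dots,\theta_{H-1})\in(\R^d)^H$, put $\theta_H=0$ and
\[
p_h(\theta)=(\theta_h,\theta_{h+1})\in\R^{2d}.
\]
For a state $s$ at level $h$, let $V_\theta(s)=\max_a\langle\phi(s,a),\theta_h\rangle$, and let $\pi_\theta(s)$ be a maximizing action. We set $V_\theta(s_H)=0$.

\paragraph{Average Bellman Errors.} For any policy $\pi$, define
\begin{equation}\label{eq:be}
\cE_h^\pi(\theta)=\E_\pi\big[\langle\phi(s_h,a_h),\theta_h\rangle-r_h-V_\theta(s_{h+1})\big].
\end{equation}
Since $V_\theta(s)$ is a maximum of linear functions, $\cE_h^\pi(\theta)$ is a concave function of $p_h(\theta)$. When $\pi=\pi_\theta$, the errors telescope \citep[Lemma 1]{jiang}:
\begin{equation}\label{eq:tele}
V_\theta(s_0)-V^{\pi_\theta}=\sum_{h\in[H]}\cE_h^{\pi_\theta}(\theta).
\end{equation}
Both facts hold for all $\theta$, of any norm.

\section{Hardness Results}\label{sec:hard}

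Both parts of the next proposition use one instance, a many-action version of the warm-up instance of \citet{dyw}. Each level hides a single rewarding action, and the features give no hint about which one it is.

\begin{proposition}\label{prop:hard}
Consider an algorithm that uses at most $n$ trajectories, however many actions there are.
\begin{enumerate}
\item[(a)] If $2H\eps\le1$ and $\gamma>0$, then its expected suboptimality is at least $(2-\gamma)H\eps$ on some deterministic MDP satisfying Assumption~\ref{ass} with $d=B=1$.
\item[(b)] For $\alpha\in(0,1/4]$, there is a class $\{Q_x:x\in\R^d,\ \|x\|\le1\}$, with $Q_x(s,a)$ being $1$-Lipschitz in $x$, that has the following property. If the expected suboptimality is at most $\alpha$ whenever $Q^*$ agrees at each level with a member of the class, then $n+1\ge\frac34\big(\frac{H}{4\alpha}\big)^d$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hard}.

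\section{Main Algorithm}\label{sec:alg}

The algorithm chooses its policies using the following notion.

\begin{definition}[Extrapolation point]\label{def:extrap}
Let $\nu$ be a probability distribution on a finite set $\cY\subset(\R^d)^H$. A sequence $z\in(\R^d)^H$ is a \emph{$(K,t)$-extrapolation point} of $\nu$ if, for every $h\in[H]$, there is a set $M_h\subseteq\cY$ with $\nu(M_h)\ge1/K$ such that every $y\in M_h$ satisfies
\begin{equation}\label{eq:rep}
p_h(z)=p_h(y)+\sum_{w\in\cY}\rho(w)\big(p_h(y)-p_h(w)\big)
\end{equation}
for some $\rho$ with $0\le\rho\le K\nu$ and $|\rho|\le t$. The weights $\rho$ may depend on $h$ and $y$.
\end{definition}

For $t\in(0,1]$, put
\begin{equation}\label{eq:K}
\begin{gathered}
D=\max\{1,\lceil\log_2H\rceil\},\qquad q=2d+1,\qquad X=(8D)^{5(d+1)},\\
K=16H^2\big(q+\lceil8q^2X/t\rceil^{q}\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:extrap}
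For every $t\in(0,1]$, every finitely supported distribution on $(\R^d)^H$ has a $(K,t)$-extrapolation point, with $K$ as in \eqref{eq:K}.
\end{theorem}

This is a statement of convex geometry, and we return to it in Section~\ref{sec:geom}. Finding $z$ takes no samples: for each choice of the sets $M_h$, the conditions on $z$ form a linear program.

\paragraph{Overview.} Set
\[
t=\frac\gamma4,\qquad \eta=\frac{\alpha}{19H},\qquad L=1+\Big\lceil\log_2\frac{3B}\eta\Big\rceil,\qquad
\tau_h=\begin{cases}2(\eps+\eta),&h<H-1,\\ \eps+\eta,&h=H-1.\end{cases}
\]
Let $\cN$ be an $\eta$-net of the ball of radius $B$ in $\R^d$, contained in that ball, with $|\cN|\le(3B/\eta)^d$. Its size enters the sample complexity only through its logarithm. Finally, put $T=HdKL^32^L$ and $\iota=\ln(2TLH|\cN|^2/\delta)$.

\begin{algorithm}[htb]
\caption{Elimination by Extrapolation}\label{alg}
\begin{algorithmic}[1]
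\STATE Let $\cP=\cN^H$ and let $\pi_{\rm out}$ be any policy.
\WHILE{$\cP\neq\emptyset$}
\STATE Let $v$ be a median of the values $V_y(s_0)$, $y\in\cP$, chosen among these values.
\STATE Let $\cY$ be the largest of the sets $\{y\in\cP:2^j\eta\le V_y(s_0)-v+\eta<2^{j+1}\eta\}$, $j\in[L]$.
\STATE Let $z$ be a $(K,t)$-extrapolation point of the uniform distribution $\nu$ on $\cY$.
\FOR{$\sigma=2^{L-1}\eta,\ 2^{L-2}\eta,\ \dots,\ \eta$}
\STATE Collect $\lceil13B^2\iota/\sigma^2\rceil$ new trajectories of $\pi_z$. For $y\in\cY$ and $h\in[H]$, let $\hat\cE_h(y)$ be the empirical version of $\cE^{\pi_z}_h(y)$ on this batch.
\STATE Let $F_\sigma=\{y\in\cY:|\hat\cE_h(y)|>\tau_h+\sigma\text{ for some }h\}$.
\IF{$\nu(F_\sigma)\ge\eta/(KL\sigma)$}
\STATE \emph{Reject:} remove $F_\sigma$ from $\cP$ and start the next iteration of the while loop.
\ENDIF
\ENDFOR
\STATE \emph{Accept:} set $\pi_{\rm out}=\pi_z$ and remove every $y$ with $V_y(s_0)\le v$ from $\cP$.
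\ENDWHILE
\STATE Return $\pi_{\rm out}$.
\end{algorithmic}
\end{algorithm}

Each iteration tries to attain the median $v$ of the values predicted by the surviving candidates. It tests the policy $\pi_z$ on batches of increasing size, and stops as soon as enough candidates are refuted to justify the samples spent. If that never happens, the value of $\pi_z$ is not much below $v$, and the candidates that predict no more than $v$ are no longer needed.

We now state the steps of the analysis. Their proofs are in Appendix~\ref{app:alg}.

\paragraph{Sample Complexity.} The cost of an iteration is at most a fixed multiple of the fraction of $\cP$ that it removes. These fractions sum to at most $1+\ln|\cN^H|$.

\begin{lemma}\label{lem:count}
On every run, Algorithm~\ref{alg} stops within $T$ iterations and uses at most $132\,HdKL^3B^2\iota/\eta^2$ trajectories.
\end{lemma}

\paragraph{Suboptimality of the Returned Policy.} Let $G$ be the event that, in every batch, $|\hat\cE_h(y)-\cE_h^{\pi_z}(y)|\le\sigma$ for all $h$ and all $y\in\cY$.

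\begin{lemma}\label{lem:event}
The event $G$ has probability at least $1-\delta$.
\end{lemma}

The next lemma transfers information about the candidates to $z$. It is the only place where Definition~\ref{def:extrap} is used in the analysis.

\begin{lemma}\label{lem:transfer}
Let $z$ be a $(K,t)$-extrapolation point of a distribution $\nu$ on $\cY$, with $t\le1$.
\begin{enumerate}
\item[(a)] For every policy $\pi$, level $h$ and $\tau\ge0$,
\[
\cE_h^\pi(z)\le(1+2t)\tau+3K\,\E_{y\sim\nu}\big(|\cE_h^\pi(y)|-\tau\big)_+ .
\]
\item[(b)] If $c>0$ and $c\le V_y(s_0)-v_0\le2c$ for all $y\in\cY$, then $V_z(s_0)\ge v_0$.
\end{enumerate}
\end{lemma}

Together with \eqref{eq:tele}, it gives a guarantee for every accepted policy.

\begin{lemma}\label{lem:accept}
On $G$, a policy accepted in an iteration with median $v$ has value at least $v-(1+2t)(2H-1)(\eps+\eta)-13H\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
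Choose $\hat\theta\in\cN^H$ with $\|\hat\theta_h-\theta_h^*\|\le\eta$ for all $h$. Its action values are within $\eps+\eta$ of $Q^*$, so $|V_{\hat\theta}(s)-V^*(s)|\le\eps+\eta$ for every state. The Bellman equation then gives $|\cE_h^\pi(\hat\theta)|\le\tau_h$ for every $\pi$ and $h$. On $G$, therefore, $\hat\theta$ never belongs to a set $F_\sigma$.

Since $\cP$ is eventually empty, $\hat\theta$ is removed in an accepting iteration. The median in that iteration is at least $V_{\hat\theta}(s_0)\ge V^*-\eps-\eta$, and all later medians are larger. Applying Lemma~\ref{lem:accept} to the last accepting iteration gives
\[
V^*-V^{\pi_{\rm out}}\le(1+2t)\,2H(\eps+\eta)+13H\eta\le(2+\gamma)H\eps+19H\eta ,
\]
and $19H\eta=\alpha$. For the sample bound, substitute
\[
K=H^2(2+\log H)^{O(d^2)}\gamma^{-O(d)},\qquad L=O\big(\log(2BH/\alpha)\big),\qquad \iota=O\big(dL+\log(K/\delta)\big)
\]
in Lemma~\ref{lem:count}.
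\end{proof}

\paragraph{Implications.} The sample bound holds even when the features are wrong, so we can try several feature maps.

\begin{corollary}\label{cor:sparse}
Suppose that Assumption~\ref{ass} holds and that all the $\theta_h^*$ are supported in one unknown set of $k$ coordinates. With probability at least $1-\delta$, a $((2+\gamma)H\eps+\alpha)$-optimal policy can be found from
\[
\binom dk\,(2+\log H)^{O(k^2)}\gamma^{-O(k)}\cdot\frac{B^2H^5}{\alpha^2}\log^4\frac{2B}\alpha\,\log\frac{2d}\delta
\]
trajectories.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} on each set of $k$ coordinates, with accuracy $\alpha/2$ and failure probability $\delta/2$. Estimate the value of each output to within $\alpha/4$, using $O(k\log(2d/\delta)/\alpha^2)$ trajectories per policy, and return the best.
\end{proof}

\section{Existence of Extrapolation Points}\label{sec:geom}

We describe the proof of Theorem~\ref{thm:extrap} here and give it in full in Appendix~\ref{app:geom}.

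\paragraph{The Obstacle.} Take a typical candidate $y$ and try $z=y+t(y-w)$. To replace $y$ by a nearby candidate at level $h$ while keeping $z$ fixed, we must move $p_h(w)$ without leaving the convex hull of the candidates. There is room to do so if $p_h(w)$ is an average that puts noticeable weight on points surrounding $p_h(y)$. Different levels need different surrounding points. One average shared by all levels can give each of them a weight of about $1/H$, which leads to $K=H^{O(d)}$. We show that the average can be changed from level to level so that the surrounding points receive weight $(\log H)^{-O(d)}$.

\paragraph{The Partition Lemma.} The dual of this claim is a bound on the variation of monotone paths. For a sequence $f$, write $\Delta f_h=f_{h+1}-f_h$. The functions $b_h$ below allow limited violations of monotonicity. We will apply the lemma with $b_h=0$, but the induction needs the general case.

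\begin{lemma}[Partition lemma]\label{lem:partition}
Let $D\ge1$ and $r\ge0$ be integers, and let $N\le2^D$ be a power of two. Let $Y$ be a finite set, and let $U_0,\dots,U_N$ be subspaces of $\R^Y$ that contain the constants and have dimension at most $r+1$. Let $b_0,\dots,b_{N-1}$ be nonnegative functions on $Y$ with $\sum_hb_h\le1$. Call $f=(f_0,\dots,f_N)$ \emph{admissible} if
\[
f_h\in U_h,\qquad 0\le f_h\le1,\qquad \Delta f_h\ge-b_h\qquad\text{for all }h.
\]
There are partitions $\Pi_0,\dots,\Pi_{N-1}$ of $Y$, each with at most $N$ cells, such that for every admissible $f$ and every $y\in Y$,
\begin{equation}\label{eq:partition}
\sum_{h\in[N]}\ \max_{y'\in\Pi_h(y)}\big(|\Delta f_h(y')|+b_h(y')\big)\le(8D)^{5(r+1)} .
\end{equation}
\end{lemma}

For a fixed point $y'$, the sum is at most $4$. The lemma says that it stays polylogarithmic in $N$ when $y'$ is chosen again at every step from the current cell of $y$.

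The proof halves the time interval repeatedly. On each interval there are two possibilities. If some path of small variation separates two fixed points throughout the interval, we subtract a multiple of it, as in Gaussian elimination, and the dimension drops by one. Otherwise, no admissible path can keep two points apart for the whole interval. Its values on a cell are then trapped between earlier and later values at $y$, and these differences telescope.

\paragraph{From Partitions to Extrapolation Points.} Farkas' lemma turns \eqref{eq:partition} into the averages that we need.

\begin{lemma}\label{lem:dual}
Let $y^0,\dots,y^{n-1}\in(\R^d)^H$, with repetitions allowed. There are partitions $\Pi_0,\dots,\Pi_{H-1}$ of $[n]$, each with at most $2H$ cells, with the following property. For every $i\in[n]$ and all sets $S_h\subseteq\Pi_h(i)$ of size at most $q$, there are probability vectors $\mu_0,\dots,\mu_{H-1}$ on $[n]$ such that
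\begin{align}
\mu_h(j)&\ge\frac1{qX}&&(h\in[H],\ j\in S_h),\label{eq:weight}\\
\sum_j\mu_{h-1}(j)\,y_h^j&=\sum_j\mu_h(j)\,y^j_h&&(1\le h\le H-1).\label{eq:consistent}
\end{align}
\end{lemma}

We apply this lemma to an independent sample from $\nu$ and then average over the sample. The averaging yields the two conditions $\rho\le K\nu$ and $\nu(M_h)\ge1/K$.

\section{Conclusion}

Under an approximately linear $Q^*$ with a separate parameter at each level, the sample complexity is a function of the dimension times a fixed polynomial in $H$ and $1/\alpha$. The approximation error can at the same time be brought arbitrarily close to the optimal $2H\eps$.

Three questions remain open. The factor $2^{O(d^2\log d)}$ is larger than the lower bound $2^{\Omega(d)}$. Our algorithm enumerates parameter sequences, and we do not know whether a running time of $F(d)\,\mathrm{poly}(H,1/\alpha)$ is possible. Finally, Corollary~\ref{cor:sparse} counts the coordinates used across all levels. When each level has its own support and $d$ is large, the bound of \citet{dyw} is better than ours, and we do not know how to combine their polynomial dependence on $d$ with a horizon exponent independent of $k$.

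\begin{thebibliography}{99}\small
\bibitem[Abeille and Lazaric(2017)]{al} M. Abeille and A. Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
\bibitem[Awerbuch and Kleinberg(2008)]{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.
\bibitem[de Farias and Van Roy(2003)]{dfvr} D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. \emph{Operations Research}, 2003.
\bibitem[Domingues et al.(2021)]{dmkv} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Dong and Yang(2023)]{dy} J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998, 2023.
\bibitem[Dong et al.(2019)]{dvz} S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
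\bibitem[Du et al.(2024)]{dyw} A. Y. Du, L. F. Yang, and R. Wang. Misspecified $Q$-learning with sparse linear function approximation: Tight bounds on approximation error. arXiv:2407.13622, 2024.
\bibitem[Du et al.(2020)]{dkwy} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Jiang et al.(2017)]{jiang} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et al.(2020)]{jin} C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Kane et al.(2023)]{kane} D. Kane, S. Liu, S. Lovett, G. Mahajan, Cs. Szepesv\'ari, and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
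\bibitem[Lattimore et al.(2020)]{lsw} T. Lattimore, Cs. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Li et al.(2021)]{li} G. Li, Y. Chen, Y. Chi, Y. Gu, and Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024, 2021.
\bibitem[Littlestone(1988)]{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem[Mehta and Meyn(2020)]{mm} P. G. Mehta and S. P. Meyn. Convex Q-learning, part 1: Deterministic optimal control. arXiv:2008.03559, 2020.
\bibitem[Nasz\'odi(2009)]{naszodi} M. Nasz\'odi. Fractional illumination of convex bodies. \emph{Contributions to Discrete Mathematics}, 2009.
\bibitem[Wang et al.(2021)]{wwk} Y. Wang, R. Wang, and S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.
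\bibitem[Weisz et al.(2021)]{was} G. Weisz, P. Amortila, and Cs. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem[Weisz et al.(2022)]{wsg} G. Weisz, Cs. Szepesv\'ari, and A. Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem[Wen and Van Roy(2013)]{wvr} Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. \emph{NeurIPS}, 2013.
\bibitem[Zanette et al.(2020)]{zanette} A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
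Fix $g\in[0,1/H]$. Take one state $s_h$ at each level and $A$ actions. Draw actions $a_0^*,\dots,a_{H-1}^*$ independently and uniformly. At level $h$, the action $a_h^*$ has reward $g$ and the others have reward $0$. Thus
\[
Q^*(s_h,a)=(H-h-1)g+g\,\mathbf 1\{a=a_h^*\}.
\]
In both parts below, the input of the algorithm does not depend on the $a_h^*$.

Fix $h$, the randomness of the algorithm, and the rewarding actions at the other levels. Consider the run in which every reward at level $h$ is $0$. At that level it tries at most $n$ actions and outputs one. Unless $a_h^*$ is among these $n+1$ actions, the true run is identical and loses $g$ at level $h$. Summing over $h$, some choice of the rewarding actions gives expected suboptimality at least $Hg(1-(n+1)/A)$.

For (a), take $g=2\eps$, $\phi(s_h,a)=(2(H-h)-1)\eps$, $\theta_h^*=1$, and $A\ge2(n+1)/\gamma$.

For (b), take $g=4\alpha/H$. Let the actions be a maximal subset of the unit ball with pairwise distances at least $g$, so that $A\ge g^{-d}$. Put $Q_x(s_h,a)=(H-h-1)g+(g-\|a-x\|)_+$. At level $h$ this equals $Q^*$ for $x=a_h^*$. Expected suboptimality at most $\alpha$ forces $(n+1)/A\ge3/4$.
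\end{proof}

\section{Proofs in Section~\ref{sec:alg}}\label{app:alg}

We use the inequalities $3B\le2^{L-1}\eta\le6B$ and $\iota\ge1$.

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
At least half of $\cP$ satisfies $V_y(s_0)\ge v$. For these candidates, $V_y(s_0)-v+\eta\in[\eta,3B]$, so each lies in one of the $L$ sets in line 4. Hence $|\cY|\ge|\cP|/(2L)$.

Let $x$ be the fraction of $\cP$ removed in an iteration. A rejection at scale $\sigma$ has
\begin{equation}\label{eq:fraction}
x\ge\frac{\eta}{2KL^2\sigma}.
\end{equation}
An acceptance has $x\ge1/2$, so it satisfies \eqref{eq:fraction} with $\sigma=\eta$. Every iteration except the last decreases $\ln|\cP|$ by at least $x$. Therefore the fractions sum to at most
\[
1+Hd\ln(3B/\eta)\le HdL .
\]
By \eqref{eq:fraction}, each fraction is at least $1/(KL^22^L)$, so there are at most $T$ iterations.

Since $\sigma\le6B$, the batch at scale $\sigma$ has at most $49B^2\iota/\sigma^2$ trajectories. Summing a geometric series, an iteration whose last scale is $\sigma$ uses at most
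\[
\frac{66B^2\iota}{\sigma^2}\le x\cdot\frac{132KL^2B^2\iota}{\sigma\eta}\le x\cdot\frac{132KL^2B^2\iota}{\eta^2}
\]
trajectories. Now sum over the iterations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}
\begin{proof}
Given the past, the trajectories in a batch are independent draws from a fixed policy. For $y\in\cN^H$, the random variable in \eqref{eq:be} lies in $[-2B-1,2B]$, an interval of length at most $5B$. By Hoeffding's inequality, its empirical mean deviates by more than $\sigma$ with probability at most $2e^{-\iota}$. The variable depends on $y$ only through $p_h(y)$, so a batch involves at most $H|\cN|^2$ distinct estimates. There are at most $TL$ batches, and a union bound finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
Equation \eqref{eq:rep} expresses $p_h(y)$ as a convex combination:
\begin{equation}\label{eq:convex}
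p_h(y)=\frac{p_h(z)+\sum_w\rho(w)p_h(w)}{1+|\rho|}.
\end{equation}

(a) Let $\xi(y)=(|\cE_h^\pi(y)|-\tau)_+$. Since $\nu(M_h)\ge1/K$, some $y\in M_h$ has $\xi(y)\le K\E_\nu\xi$. By concavity and \eqref{eq:convex},
\begin{align*}
\cE_h^\pi(z)&\le(1+|\rho|)\,\cE_h^\pi(y)-\sum_w\rho(w)\,\cE_h^\pi(w)\\
&\le(1+2|\rho|)\tau+2\xi(y)+\sum_w\rho(w)\xi(w)\ \le\ (1+2t)\tau+3K\E_\nu\xi .
\end{align*}

(b) Take any $y\in M_0$. The function $V_\theta(s_0)$ is convex in $\theta_0$, so \eqref{eq:convex} gives
\[
V_z(s_0)-v_0\ge(1+|\rho|)\,c-|\rho|\cdot2c\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accept}}
\begin{proof}
For $y\in\cY$, let $\Gamma(y)=\max_h\big(|\cE_h^{\pi_z}(y)|-\tau_h\big)$, and note that $\Gamma\le3B$. On $G$, every $y$ with $\Gamma(y)>2\sigma$ belongs to $F_\sigma$. Since the iteration accepts, $\nu(\Gamma>2\sigma)<\eta/(KL\sigma)$ at each of the $L$ scales. The intervals $[2\sigma,4\sigma]$ cover $[2\eta,3B]$, so
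\[
\E_\nu(\Gamma-2\eta)_+=\int_{2\eta}^{3B}\nu(\Gamma>u)\,du\le\sum_\sigma2\sigma\cdot\frac\eta{KL\sigma}=\frac{2\eta}K .
\]
Lemma~\ref{lem:transfer}(a) with $\tau=\tau_h+2\eta$ now gives
\[
\cE_h^{\pi_z}(z)\le(1+2t)(\tau_h+2\eta)+6\eta\le(1+2t)\tau_h+12\eta .
\]
By the choice of $\cY$ and Lemma~\ref{lem:transfer}(b), $V_z(s_0)\ge v-\eta$. Substitute these bounds in \eqref{eq:tele} and use $\sum_h\tau_h=(2H-1)(\eps+\eta)$.
\end{proof}

\section{Proofs in Section~\ref{sec:geom}}\label{app:geom}

\subsection{Proof of Lemma~\ref{lem:partition}}
\begin{proof}
We use induction on $r$, with $D$ fixed. Put
\[
X_r=(8D)^{5(r+1)},\qquad\kappa=2D,\qquad\Lambda=6\kappa^2=24D^2 ,
\]
so that $X_{-1}=1$. An integer interval $I=[\ell,u]$ has length $|I|=u-\ell$, and its \emph{steps} are $\ell,\dots,u-1$. Define $b_I=\sum_hb_h$ and $\TV_I(f)=\sum_h|\Delta f_h|$, where the sums run over the steps of $I$. Both are functions on $Y$.

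\medskip\noindent\textbf{Step 1: the partitions.}
A \emph{node} is a triple $\omega=(C,I,\beta)$, where $C\subseteq Y$ is nonempty, $I$ is a dyadic subinterval of $[0,N]$, $\beta>0$, and $b_I\le\beta$ on $C$. A \emph{pivot} of $\omega$ consists of points $y^+,y^-\in C$ and functions $e_h\in U_h$ for $h\in I$, such that
\[
e_h(y^+)-e_h(y^-)=1,\qquad |e_h|\le\Lambda\ \text{ on }C,\qquad\TV_I(e)\le\Lambda\ \text{ on }C .
\]
Starting from the root $(Y,[0,N],1)$, process each node by the first rule that applies.

\begin{enumerate}
\item[(i)] If $\omega$ has a pivot, fix one and make $\omega$ terminal. Define
\[
U_h'=\{g|_C:\ g\in U_h,\ g(y^+)=g(y^-)\},\qquad b_h'=\frac{b_h/\beta+|\Delta e_h|}{1+\Lambda}\ \text{ on }C .
\]
Each $U_h'$ contains the constants. It has dimension at most $r$, because $e_h$ violates its defining condition. The $b'_h$ sum to at most $1$ over the steps of $I$. Apply the induction hypothesis to these data. For each step of $I$, it partitions $C$ into at most $|I|$ cells.
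\item[(ii)] If $|I|=1$, make $\omega$ terminal and use $C$ as a single cell for the step of $I$.
\item[(iii)] Otherwise, split $C$ into $\{y\in C:b_I(y)\le\beta/2\}$, with $\beta'=\beta/2$, and its complement in $C$, with $\beta'=\beta$. For each nonempty part $C'$, create the children $(C',I_1,\beta')$ and $(C',I_2,\beta')$, where $I_1$ and $I_2$ are the left and right halves of $I$.
\end{enumerate}

When $r=0$ there are no pivots, so rule (i) is never used. This provides the base of the induction.

For each step $h$, the terminal nodes that have $h$ as a step supply a partition $\Pi_h$ of $Y$. For each node $(C,I,\beta)$ and each step $h$ of $I$, the set $C$ is a union of at most $|I|$ cells of $\Pi_h$. This holds at terminal nodes, and rule (iii) gives at most $2\cdot|I|/2$ cells. Thus $\Pi_h$ has at most $N$ cells.

The construction does not depend on $f$. For the rest of the proof, fix an admissible $f$ and a point $y$. For a node $\omega=(C,I,\beta)$, set
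\[
R_\omega=\beta+\max_{h\in I,\,y'\in C}f_h(y')-\min_{h\in I,\,y'\in C}f_h(y').
\]
This quantity does not increase from a node to its children. At any point of $C$, the negative increments of $f$ over $I$ have total size at most $\beta$. Consequently, on $C$,
\begin{equation}\label{eq:almost}
f_h\le f_{h'}+\beta\quad\text{for }h\le h'\text{ in }I,\qquad\text{and}\qquad\TV_I(f)\le2R_\omega .
\end{equation}

\medskip\noindent\textbf{Step 2: a node with a pivot.}
Let $\omega=(C,I,\beta)$ be terminal by rule (i), with $y\in C$. We claim that the steps of $I$ contribute at most
\begin{equation}\label{eq:pivotcost}
15\Lambda R_\omega X_{r-1}
\end{equation}
to the left side of \eqref{eq:partition}.

Write $I=[\ell,u]$, $R=R_\omega$, and $x_h=f_h(y^+)-f_h(y^-)$. Then $|x_h|\le R$, and $\TV_I(x)\le4R$ by \eqref{eq:almost}. On $C$, define
\[
f_h'=f_h-x_he_h+\Lambda\sum_{j=\ell}^{h-1}|\Delta x_j| .
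\]
This function takes equal values at $y^+$ and $y^-$, so $f_h'\in U_h'$. Its increments are
\begin{equation}\label{eq:incr}
\Delta f_h'=\Delta f_h-x_h\Delta e_h+\big(\Lambda|\Delta x_h|-e_{h+1}\Delta x_h\big),
\end{equation}
and the term in parentheses lies between $0$ and $2\Lambda|\Delta x_h|$. Since $\beta\le R$, we have
\begin{equation}\label{eq:drift}
b_h+R|\Delta e_h|\le(1+\Lambda)R\,b_h'\le7\Lambda R\,b_h' .
\end{equation}
Thus $\Delta f_h'\ge-7\Lambda Rb_h'$. The values of $f'$ on $I\times C$ lie in an interval of length at most $R+2\Lambda R+4\Lambda R\le7\Lambda R$. It follows that
\[
f''=\frac{f'-\min_{I\times C}f'}{7\Lambda R}
\]
is admissible for the spaces $U'_h$ and the functions $b'_h$. By \eqref{eq:incr} and \eqref{eq:drift},
\[
|\Delta f_h|+b_h\le7\Lambda R\big(|\Delta f_h''|+b_h'\big)+2\Lambda|\Delta x_h|\qquad\text{on }C .
\]
Take the maximum over $\Pi_h(y)$ and sum over the steps of $I$. By the induction hypothesis, the result is at most $7\Lambda RX_{r-1}+8\Lambda R$. This proves \eqref{eq:pivotcost}.

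\medskip\noindent\textbf{Step 3: a node without a pivot.}
If $\omega=(C,[\ell,u],\beta)$ has no pivot, then
\begin{equation}\label{eq:nogap}
\max_Cf_\ell-\min_Cf_u\le2\beta+R_\omega/\kappa .
\end{equation}
Suppose not, and write $R=R_\omega$ and $I=[\ell,u]$. Let $y^+$ maximize $f_\ell$ on $C$, and let $y^-$ minimize $f_u$ on $C$. By \eqref{eq:almost}, $x_h=f_h(y^+)-f_h(y^-)>R/\kappa$ for every $h\in I$. Put $g_h=f_h-f_h(y^-)$ and $e_h=g_h/x_h\in U_h$. Then $e_h(y^+)-e_h(y^-)=1$. On $C$ we have $|g_h|\le R$, so $|e_h|\le\kappa\le\Lambda$ and
\[
|\Delta e_h|\le\frac{|\Delta g_h|}{x_{h+1}}+\frac{|g_h|\,|\Delta x_h|}{x_hx_{h+1}}\le\frac\kappa R|\Delta g_h|+\frac{\kappa^2}R|\Delta x_h| .
\]
Both $\TV_I(g)$ and $\TV_I(x)$ are at most $4R$. Hence $\TV_I(e)\le4\kappa+4\kappa^2\le\Lambda$, using $\kappa\ge2$. We have built a pivot, which is a contradiction.

\medskip\noindent\textbf{Step 4: two siblings without pivots.}
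Let $\omega=(C,I,\beta)$ be a nonterminal node with $y\in C$, where $I=[\ell,u]$ has midpoint $c$. Let $\omega_1$ and $\omega_2$ be its two children whose set $C'$ contains $y$. If neither has a pivot, then
\begin{equation}\label{eq:siblings}
R_{\omega_1}+R_{\omega_2}\le(1+1/D)R_\omega+\TV_I(f)(y)+7\beta .
\end{equation}
To see this, apply \eqref{eq:nogap} to $\omega_2$ and to $\omega_1$. Since $y\in C'$, we get
\[
\max_{C'}f_c\le f_u(y)+2\beta'+R_\omega/\kappa,\qquad\min_{C'}f_c\ge f_\ell(y)-2\beta'-R_\omega/\kappa .
\]
Let $\overline f_i$ and $\underline f_i$ be the largest and smallest values of $f$ on $I_i\times C'$. By \eqref{eq:almost}, $\overline f_1\le\max_{C'}f_c+\beta'$ and $\underline f_2\ge\min_{C'}f_c-\beta'$. Therefore
\[
\overline f_1-\underline f_2\le f_u(y)-f_\ell(y)+6\beta'+2R_\omega/\kappa .
\]
Also $\overline f_2-\underline f_1\le R_\omega-\beta$. Now
\[
R_{\omega_1}+R_{\omega_2}=2\beta'+(\overline f_2-\underline f_1)+(\overline f_1-\underline f_2),
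\]
and \eqref{eq:siblings} follows from $\beta'\le\beta$ and $\kappa=2D$.

\medskip\noindent\textbf{Step 5: summing over the tree.}
The nodes whose sets contain $y$ form a binary tree of depth at most $D$. The intervals at any one depth have disjoint sets of steps, and each step belongs to exactly one terminal node of this tree. All sums below are over this tree.

In rule (iii), the two children that contain $y$ satisfy $2\beta'\le\beta+2b_I(y)$. Since $\sum_hb_h(y)\le1$, the values of $\beta$ at depth $j$ sum to at most $1+2j$.

Let $W_j$ be the sum of $R_\omega$ over the nodes at depth $j$ that have no pivot. Then $W_0\le2$. Consider a nonterminal node $\omega$ at depth $j$. If at most one of its two children lacks a pivot, they contribute at most $R_\omega$ to $W_{j+1}$. Otherwise \eqref{eq:siblings} applies. Since $\TV_{[0,N]}(f)(y)\le3$,
\[
W_{j+1}\le(1+1/D)W_j+3+7(1+2j).
\]
For $j\le D$, this gives
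\[
W_j\le(1+1/D)^D(2+3j+7j^2)\le33D^2 .
\]

A terminal node of type (ii) contributes at most $R_\omega$ to \eqref{eq:partition}. These nodes have no pivots and all lie at depth $\log_2N$, so together they contribute at most $33D^2$.

A terminal node of type (i) is either the root or one of two children of a node without a pivot. The sum of $R_\omega$ over these nodes is therefore at most $\max\{2,\,2\sum_{j<D}W_j\}\le66D^3$. By \eqref{eq:pivotcost}, the left side of \eqref{eq:partition} is at most
\[
33D^2+15\cdot24D^2\cdot66D^3\,X_{r-1}\le(8D)^5X_{r-1}=X_r.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Take $Y=[n]$ and $N=2^D$, so that $H\le N\le2H$. For $1\le h\le H-1$, let $U_h$ consist of the functions $j\mapsto c+\langle x,y_h^j\rangle$ with $c\in\R$ and $x\in\R^d$. For $h=0$ and $H\le h\le N$, let $U_h$ consist of the constants. Apply Lemma~\ref{lem:partition} with $r=d$ and $b_h=0$ to obtain the partitions. Fix $i$ and the sets $S_h$.

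Consider $f\in U_0\times\dots\times U_H$ with $\Delta f_h\ge0$ for all $h\in[H]$. Its endpoints $f_0$ and $f_H$ are constants. We claim that
\begin{equation}\label{eq:cone}
\frac1{qX}\sum_{h\in[H]}\sum_{j\in S_h}\Delta f_h(j)\le f_H-f_0 .
\end{equation}
If $f_H=f_0$, all increments vanish. Otherwise the path $(f-f_0)/(f_H-f_0)$, continued by the constant $1$, is admissible, and \eqref{eq:cone} follows from \eqref{eq:partition}.

The right side of \eqref{eq:cone} minus the left side is thus a linear functional that is nonnegative on the cone defined by the inequalities $\Delta f_h(j)\ge0$. By Farkas' lemma, it is a nonnegative combination of the functionals $\Delta f_h(j)$. Hence there are nonnegative numbers $\mu_h(j)$ satisfying \eqref{eq:weight} such that
\[
\sum_{h\in[H]}\sum_j\mu_h(j)\,\Delta f_h(j)=f_H-f_0\qquad\text{for every }f\in U_0\times\dots\times U_H .
\]
Taking $f$ to be $0$ up to time $h$ and $1$ afterwards shows that $|\mu_h|=1$. For $1\le h\le H-1$, taking $f_h(j)=\langle x,y_h^j\rangle$ and all other components zero gives \eqref{eq:consistent}.
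\end{proof}

\subsection{Proof of Theorem~\ref{thm:extrap}}
\begin{proof}
Let $\nu$ have finite support $\cY$. Write
\[
\psi_h(y)=(1,p_h(y))\in\R^q,\qquad\zeta=\frac t{4q^2X},\qquad n=\frac K4=4H^2\big(q+\lceil2/\zeta\rceil^q\big).
\]

\medskip\noindent\textbf{Step 1: a typical sample point.}
Draw $y^0,\dots,y^{n-1}$ independently from $\nu$, and take the partitions from Lemma~\ref{lem:dual}. All choices below are made by fixed rules, so they are functions of the sample and the index concerned.

For each $h$ and each cell of $\Pi_h$, choose at most $q$ indices in the cell whose vectors $\psi_h(y^j)$ form a barycentric spanner of the vectors of that cell. Call an index $i$ \emph{good at level $h$} if two conditions hold:
\begin{itemize}
\item $i$ is not a spanner index of its cell;
\item the cell contains another index, the \emph{partner} of $i$, whose coordinates in the spanner are all within $\zeta$ of those of $i$.
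\end{itemize}
Divide the cube of coordinates into at most $\lceil2/\zeta\rceil^q$ boxes of side at most $\zeta$. An index with no partner is alone in its box. So the number of indices that fail to be good at some level is at most
\[
H\cdot2H\big(q+\lceil2/\zeta\rceil^q\big)=n/2 .
\]

Draw $i$ uniformly from $[n]$, independently of the sample. It is good at every level with probability at least $1/2$. Hence there is $\bar y\in\cY$ for which this remains true given $y^i=\bar y$. Let $\widetilde\E$ denote expectation given that $y^i=\bar y$ and that $i$ is good at every level. Given only $i$ and $y^i=\bar y$, the other sample points have law $\nu$. Therefore
\begin{equation}\label{eq:density}
\widetilde\E\sum_{j\ne i}\mathbf 1\{y^j=w\}\le2n\,\nu(w)\qquad(w\in\cY).
\end{equation}
From now on, all probabilities refer to this conditional law.

\medskip\noindent\textbf{Step 2: the point $z$.}
Let $S_h$ be the set of spanner indices of $\Pi_h(i)$, and let $\mu_h$ be given by Lemma~\ref{lem:dual}. Define
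\[
z_h=(1+t)\bar y_h-t\,\widetilde\E\sum_j\mu_h(j)\,y_h^j .
\]
By \eqref{eq:consistent}, the formula for $z_{h+1}$ remains valid with $\mu_h$ in place of $\mu_{h+1}$. This is also true for $z_H=0$.

Fix $h$, and define two weight functions on $\cY$:
\[
\bar\mu(w)=\widetilde\E\sum_{j\ne i}\mu_h(j)\mathbf 1\{y^j=w\},\qquad\chi(w)=\widetilde\E\sum_{j\in S_h}\mathbf 1\{y^j=w\}.
\]
By \eqref{eq:density}, \eqref{eq:weight}, and the fact that $i\notin S_h$,
\begin{equation}\label{eq:dom}
\bar\mu\le2n\nu,\qquad\chi\le qX\bar\mu .
\end{equation}
Since $\widetilde\E\mu_h(i)=1-|\bar\mu|$, we have
\begin{equation}\label{eq:z}
\psi_h(z)=\lambda\,\psi_h(\bar y)-t\sum_w\bar\mu(w)\psi_h(w),\qquad\text{where }\lambda=1+t|\bar\mu|\in[1,1+t].
\end{equation}

\medskip\noindent\textbf{Step 3: the set $M_h$.}
Let
\[
Z=\Big\{\sum_w\xi(w)\chi(w)\psi_h(w):\ |\xi(w)|\le1\text{ for all }w\Big\},\qquad
M_h=\{y\in\cY:\ \psi_h(\bar y)-\psi_h(y)\in2q\zeta Z\}.
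\]
The set $Z$ is compact, convex and symmetric. Let $j^*$ be the partner of $i$ at level $h$, and put $u=\psi_h(\bar y)-\psi_h(y^{j^*})$. The random vector $u$ is a combination of the vectors $\psi_h(y^j)$, $j\in S_h$, with coefficients in $[-\zeta,\zeta]$. It therefore lies in the span of $Z$ almost surely. Moreover, for every fixed $g\in\R^q$,
\begin{equation}\label{eq:support}
\widetilde\E\,|\langle g,u\rangle|\le\zeta\sum_w\chi(w)\,|\langle g,\psi_h(w)\rangle|=\zeta\max_{x\in Z}\langle g,x\rangle .
\end{equation}

Take a barycentric spanner of $Z$, and let $g_l$ be its coordinate functionals. There are at most $q$ of them, and each is at most $1$ on $Z$. By \eqref{eq:support} and Markov's inequality, $\sum_l|\langle g_l,u\rangle|\le2q\zeta$ with probability at least $1/2$. On this event, convexity and symmetry give $u\in2q\zeta Z$, that is, $y^{j^*}\in M_h$. Since $j^*\ne i$, \eqref{eq:density} implies $2n\,\nu(M_h)\ge1/2$. Thus $\nu(M_h)\ge1/K$.

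\medskip\noindent\textbf{Step 4: the representation.}
Let $y\in M_h$. Then
\[
\psi_h(\bar y)=\psi_h(y)+\sum_w\xi(w)\chi(w)\psi_h(w)\qquad\text{with }|\xi(w)|\le2q\zeta .
\]
Substituting in \eqref{eq:z} gives
\[
\psi_h(z)=\lambda\,\psi_h(y)-\sum_w\rho(w)\psi_h(w),\qquad\rho(w)=t\bar\mu(w)-\lambda\xi(w)\chi(w).
\]
By \eqref{eq:dom} and $\lambda\le2$,
\[
|\lambda\xi(w)\chi(w)|\le4q^2X\zeta\,\bar\mu(w)=t\bar\mu(w).
\]
Hence $0\le\rho\le2t\bar\mu\le K\nu$. The first coordinate of the identity for $\psi_h(z)$ shows that $|\rho|=\lambda-1\le t$. The remaining coordinates are exactly \eqref{eq:rep}.
\end{proof}

\end{document}
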